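# EXACT DERELAXATION IN PATH LAW FOR STOCHASTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controlled diffusions with bounded deterministic coefficients, Lipschitz in the state, whose volatility is uniformly invertible and free of the control. We ask whether the law of a whole relaxed trajectory can be produced by a classical control adapted to the driving Brownian motion. The main result gives a positive answer for relaxations of finitely many Markov feedbacks whose weights are bounded away from zero, or Markov, or more generally within constant factors of Markov weights. A counterexample shows that positive weights are not enough, even when the relaxed trajectory is itself adapted to the Brownian motion.

**Key words.** Stochastic control, finite relaxation, strong solutions, bang-bang principle, Baire category.

## 1. Introduction

This paper deals with stochastic control problems in which the control acts on the drift only and is adapted to the filtration of the driving Brownian motion. A relaxed control replaces the drift by an average of admissible drifts. Derelaxation is the return from a relaxed control to a classical one.

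Derelaxation is usually an approximation, see Fleming [10] and El Karoui, Nguyen and Jeanblanc-Picqué [7]. It is the main technical step in the proof by Bonnans [3] of second order conditions in Pontryagin form. There, finitely many controls are averaged, with weights that a negative slack variable keeps above a positive constant. The error made on finitely many qualified equality constraints is then removed by metric regularity. This suggests asking whether any error has to be made. Can the classical control reproduce the law of the entire trajectory, and hence all constraints on that law at once? Does the lower bound on the weights matter?

Exact replacement results are classical under the convexity condition of Filippov, see [7] and Lacker [13, Thm 2.3]. Without convexity, finitely many criteria can be preserved in nonatomic Markov decision processes, see Feinberg and Piunovskiy [8]. For diffusions, Pfeiffer [14] proves that the closure of the set of attainable final laws is convex, using an early Brownian increment as a coin. Beiglböck and Lacker [1] give general approximations of weak controls by adapted ones.

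On the other hand, the law of the trajectory determines the conditional expectation of the drift given the past of the state. So a classical control that imitates a relaxed one must in general depend on randomness that the state does not reveal, although the noise has the same dimension as the state. The closest work is on Yor's problem of hiding a drift, by Prokaj, Rásonyi and Schachermayer [15] and Prokaj and Schachermayer [16]. Given a Brownian motion $B$, the latter construct a sign process $H$, adapted to $B$, such that $\int H(\mathrm dB+\mathrm dt)$ is a Brownian motion in its own filtration. This corresponds to the controls $\pm1$ with equal weights, except that we require adaptedness to the driving noise $W=\int H\,\mathrm dB$. See Feyel, Üstünel and Zakai [9] for the realization of laws by shifts of the Wiener space. Finally, the equation of Tsirelson [17] gives control problems with a weak solution and no strong one, see Wang and Zhang [19]; in that example the trajectory to be reproduced is not adapted to the noise.

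We prove that exact derelaxation in path law is possible when the weights are bounded away from zero, however irregularly they depend on the past. It is also possible for arbitrary Borel Markov weights. We then show that the uniform lower bound cannot be replaced by positivity. Our setting is narrower than that of [3] in three respects: the coefficients are deterministic, the volatility is invertible, and the controls being averaged are Markov feedbacks, for instance constants.

The proof uses the Baire category method for differential inclusions of Cellina [4] and De Blasi and Pianigiani [5]. It also uses the linearity of the equation for Girsanov densities, as in Beneš [2], and a variant of Tsirelson's fractional part mechanism. The main new step is lemma 5.2, which decomposes a law exactly into laws most of which are almost strong. The counterexample is in the spirit of the many-scale constructions of Dubins, Feldman, Smorodinsky and Tsirelson [6].

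Section 2 gives the setting and section 3 the results. The positive result is proved in section 4, apart from a density statement to which section 5 is devoted. The counterexample is built in section 6. The appendix states two known results that we use.

## 2. Setting

**2.1. Some function spaces.** Let $W$ be an $n$ dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}_{t\le T}$. Set $\mathcal C:=C([0,T];\mathbb R^n)$. A function of $(t,y)\in[0,T]\times\mathcal C$ is *nonanticipative* if it is Borel and depends on $y$ only through its restriction to $[0,t]$. For a continuous process we write $\|y\|_\beta:=(\mathbb E\sup_t|y(t)|^\beta)^{1/\beta}$.

We denote by $\Delta$ the unit simplex of $\mathbb R^{k+1}$, with coordinates indexed from $0$ to $k$. Inequalities between vectors are componentwise.

**2.2. State equation.** Let $U\subset\mathbb R^m$ be closed. A *classical control* is an $\mathbb F$-progressively measurable process $u$ with values in $U$. Its state $y[u]$ is the solution of
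$$\mathrm dy(t)=f(t,u(t),y(t))\,\mathrm dt+\sigma(t,y(t))\,\mathrm dW(t),\qquad y(0)=y_0\in\mathbb R^n. \tag{2.1}$$
The following hypotheses are in force throughout:

- $f$ is Borel, bounded, and Lipschitz in $y$ uniformly in $(t,u)$;
- the $n\times n$ matrix $\sigma$ is bounded, uniformly continuous, Lipschitz in $y$ uniformly in $t$, and has a bounded inverse.

**2.3. Finite relaxation.** Fix Borel mappings $u^j:[0,T]\times\mathbb R^n\to U$, $j=0,\dots,k$, and set $f_j(t,x):=f(t,u^j(t,x),x)$. A *relaxed trajectory* is a pair $(y^*,\alpha^*)$ of progressively measurable processes, on some filtered probability space with a Brownian motion $W^*$, such that $\alpha^*$ has values in $\Delta$ and
$$\mathrm dy^*(t)=\sum_{j=0}^k\alpha^*_j(t)f_j(t,y^*(t))\,\mathrm dt+\sigma(t,y^*(t))\,\mathrm dW^*(t),\qquad y^*(0)=y_0. \tag{2.2}$$
We call it *regular* if there are a Borel mapping $\hat\alpha:[0,T]\times\mathbb R^n\to\Delta$ and $c\in(0,1)$ such that
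$$c\,\hat\alpha(t,y^*(t))\le\alpha^*(t)\le c^{-1}\hat\alpha(t,y^*(t))\quad\text{a.e.} \tag{2.3}$$
This covers Markov weights, which may vanish on arbitrary Borel sets. Taking $\hat\alpha$ constant, it also covers all weights bounded below by a positive constant.

For running costs we will need the following *separation condition*:
$$\hat\alpha(t,x)\text{ is a vertex of }\Delta\text{ whenever the vectors }f_j(t,x)\text{ with }\hat\alpha_j(t,x)>0\text{ all coincide.} \tag{2.4}$$

## 3. Exact derelaxation

**3.1. Regular trajectories.** Our main result is the following.

**Theorem 3.1.** *Let $(y^*,\alpha^*)$ be a regular relaxed trajectory.*

(i) *There exists a classical control $u$ such that $y[u]$ and $y^*$ have the same law on $\mathcal C$, and $u(t)\in\{u^j(t,y[u](t));\ 0\le j\le k\}$ a.e.*

(ii) *If (2.4) holds, we can require in addition that, for every bounded Borel function $\ell(t,y,u)$ that is nonanticipative in $(t,y)$,*
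$$\mathbb E\int_0^T\ell(t,y[u],u(t))\,\mathrm dt=\mathbb E\int_0^T\sum_j\alpha_j^*(t)\,\ell\big(t,y^*,u^j(t,y^*(t))\big)\,\mathrm dt. \tag{3.1}$$

(iii) *Suppose that $W^*=W$, that $y^*$ is $\mathbb F$-adapted, and that $\alpha^*$ is a nonanticipative function of $y^*$. Given $\varepsilon>0$ and $\beta\in[1,\infty)$, we can require in addition, in (i) and in (ii), that $\|y[u]-y^*\|_\beta\le\varepsilon$.*

Thus every cost and every constraint depending on the law of the state is preserved, without convexity or qualification hypotheses. We give two special cases.

**Corollary 3.2.** *Let $U$ be compact, $f$ be continuous in $u$, and $\mu(t,x;\mathrm du)$ be a Borel probability kernel on $U$. Let $y^*$ be the solution of (2.1) with the drift replaced by $\int f(t,u,y(t))\,\mu(t,y(t);\mathrm du)$. Then there are classical controls $u$, with $\|y[u]-y^*\|_\beta$ arbitrarily small, such that $y[u]$ has the law of $y^*$.*

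*Proof.* By theorem A.1, $y^*$ exists and is $\mathbb F$-adapted. By Carathéodory's theorem and measurable selection, its drift has the form $\sum_{j=0}^n\hat\alpha_jf_j$ with Borel $\hat\alpha$ and $u^j$. Apply theorem 3.1. □

**Corollary 3.3.** *Let $U\subset\mathbb R^n$ be a polytope, and let $b(t,y)$ be nonanticipative, with values in a compact subset of the relative interior of $U$. Then the law of the weak solution of $\mathrm dy=b(t,y)\,\mathrm dt+\mathrm dW$, $y(0)=0$, is the law of $W+\int_0^\cdot u\,\mathrm dt$ for some $\mathbb F$-progressively measurable $u$ with values in the vertices of $U$.*

*Proof.* For some $\eta>0$, the function $b$ takes its values in $\eta u_c+(1-\eta)U$, where $u_c$ is the mean of the vertices $u^0,\dots,u^k$. Hence $b=\sum_j\alpha^*_ju^j$ with nonanticipative weights $\alpha_j^*\ge\eta/(k+1)$. □

For instance, there is a sign process $u$ adapted to $W$ such that $W+\int u\,\mathrm dt$ has the Wiener law. With $U=[-1,2]$, the corollary applies to Tsirelson's equation, which has no strong solution.

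**Remark 3.4.** Point (ii) can fail without (2.4). If $f=0$, the state generates $\mathbb F$. Every classical control is then a nonanticipative function of the state, and (3.1) cannot hold for a proper mixture of two distinct constants.

**3.2. Positive weights.** The hypothesis of regularity cannot be removed.

**Theorem 3.5.** *Let $T=1$, $n=2$, $y_0=0$, $\sigma=I$, $U=[-1,1]$, and $f(u)=(u,u^2)$ on $U$. There is an $\mathbb F$-adapted relaxed trajectory for the constant controls $0,1,-1$, whose weights are positive nonanticipative functions of the state, and whose law is not the law of $y[u]$ for any classical control $u$.*

The weights in this example have the form $(1-g,g/2,g/2)$. The same trajectory is obtained by averaging the two adapted controls $\pm\sqrt g$ with weights $1/2$. So in theorem 3.1 the Markov feedbacks $u^j$ cannot be replaced by arbitrary adapted controls.

## 4. Proof of theorem 3.1

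We may assume (2.4). Indeed, on the Borel set where it fails, replace $\hat\alpha$ and $\alpha^*$ by the vertex whose index is the smallest one in the support of $\hat\alpha$. This changes neither $y^*$ nor the hypotheses of (i) and (iii).

**4.1. Policies and splittings.** We work on $\mathcal C$, with canonical process $y$. Let $P^0$ be the law of the solution of (2.1) with $f=0$. The process $Z:=\int_0^\cdot\sigma^{-1}(t,y(t))\,\mathrm dy(t)$ is a $P^0$-Brownian motion, which generates the completed canonical filtration. From now on, "a.e.", "in measure" and the measure $|E|$ of a set refer to $\mathrm dt\otimes P^0$. We abbreviate $\hat\alpha(t,y(t))$ to $\hat\alpha$, and set
$$\theta[a]:=\sigma^{-1}(t,y(t))\sum_ja_jf_j(t,y(t)),\qquad a\in\mathbb R^{k+1}.$$

A *policy* is a progressively measurable process $\alpha$ on $\mathcal C$ with values in $\Delta$. Let $D^\alpha$ be the stochastic exponential of $\int\theta[\alpha]\cdot\mathrm dZ$, and
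$$P^\alpha:=D^\alpha(T)P^0,\qquad W^\alpha:=Z-\int_0^\cdot\theta[\alpha]\,\mathrm dt,\qquad A^\alpha:=\int_0^\cdot\alpha\,\mathrm dt.$$
By Girsanov's theorem, $W^\alpha$ is a $P^\alpha$-Brownian motion, and $P^\alpha$ is the unique law of a solution of (2.2) with weights $\alpha(t,y^*)$. All these laws are equivalent. We denote by $\Pi^\alpha$ the law of $(y,W^\alpha,A^\alpha)$ under $P^\alpha$. It is a measure on $\mathcal C\times\mathcal C\times\mathcal A$, where $\mathcal A$ is the compact set of Lipschitz paths starting at $0$ with derivative in $\Delta$. The coordinates on this product are written $(y,W,A)$.

If $\gamma\to\alpha$ in measure, then $D^\gamma$, $W^\gamma$ and $A^\gamma$ converge uniformly in time, in probability. By Scheffé's lemma, $D^\gamma(T)$ also converges in $L^1(P^0)$. Therefore
$$\sup_t|D^\gamma(t)/D^\alpha(t)-1|\to0\ \text{ in probability},\qquad \Pi^\gamma\to\Pi^\alpha\ \text{ weakly}. \tag{4.1}$$

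A policy is *regular* if $c\hat\alpha\le\alpha\le c^{-1}\hat\alpha$ a.e., for some $c\in(0,1)$. Let $\bar\alpha(t,y^*)$ be a progressively measurable version of the conditional expectation of $\alpha^*(t)$ given the past of $y^*$. By Lévy's characterization, $\int\sigma^{-1}\mathrm dy^*-\int\theta[\bar\alpha]\,\mathrm dt$ is a Brownian motion in the filtration of $y^*$. So $y^*$ has law $P^{\bar\alpha}$, and $\bar\alpha$ is regular by (2.3).

A *splitting* of a regular policy $\alpha$ is a finite family of regular policies $\alpha^1,\dots,\alpha^N$ such that the ratios $M_i:=D^{\alpha^i}/D^\alpha$ lie between two positive constants, and
$$\sum_iM_i(\alpha^i-\alpha)=0\quad\text{a.e.} \tag{4.2}$$
The *law of the splitting* is $N^{-1}\sum_i\Pi^{\alpha^i}$. It describes the experiment of drawing $i$ uniformly and then using $\alpha^i$. By Itô's formula,
$$\mathrm dM_i=M_i\,\theta[\alpha^i-\alpha]\cdot\mathrm dW^\alpha,\qquad M_i(0)=1. \tag{4.3}$$
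With (4.2), this gives
$$N^{-1}\sum_iD^{\alpha^i}=D^\alpha,\qquad N^{-1}\sum_iD^{\alpha^i}\alpha^i=D^\alpha\alpha. \tag{4.4}$$
Splittings can be refined. Given a splitting of each $\alpha^i$, we repeat their members so that all have the same size. By (4.4), their union is a splitting of $\alpha$, whose law is the mean of their laws.

**Lemma 4.1.** *Let $\alpha$ be regular. Let $m^1,\dots,m^N$ be bounded progressively measurable processes in $\mathbb R^{k+1}$, each with zero sum of coordinates, such that $\sum_im^i=0$. Set*
$$M_i:=1+\int_0^\cdot\theta[m^i]\cdot\mathrm dW^\alpha,\qquad\alpha^i:=\alpha+m^i/M_i.$$
*If the $M_i$ lie between two positive constants and the $\alpha^i$ are regular, then $(\alpha^i)$ is a splitting of $\alpha$ with ratios $M_i$.*

*Proof.* The process $M_i$ solves the linear equation (4.3), and $M_i(\alpha^i-\alpha)=m^i$. □

**4.2. A compact set of laws.** Let $\mathcal X$ be the weak closure of the set of laws of splittings of $\bar\alpha$. It contains $\Pi^{\bar\alpha}$.

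**Lemma 4.2.** *The set $\mathcal X$ is compact. Under each $\Pi\in\mathcal X$:*

(a) *$y$ has law $P^{\bar\alpha}$, and $W$ is a Brownian motion in the filtration of $(y,W,A)$;*

(b) *$(y,\dot A)$ satisfies (2.2), with noise $W$;*

(c) *$\mathbb E\int_0^Tg(t,y)\cdot(\dot A(t)-\bar\alpha(t,y))\,\mathrm dt=0$ for every bounded nonanticipative $g$.*

*Proof.* For the law of a splitting, (a) and (c) follow from Girsanov's theorem and (4.4), and we have
$$Z(t)=W(t)+\int_0^t\theta[\dot A]\,\mathrm ds\quad\text{a.s.} \tag{4.5}$$
Property (a) passes to weak limits. It fixes the first two marginals, so $\mathcal X$ is compact.

For fixed $y$, the integrals in (c) and (4.5) are continuous functions of $A\in\mathcal A$. So (c) and (4.5) pass to the limit by theorem A.2. Finally, $y(t)-y_0$ is the limit in probability of the Riemann sums of $\int_0^t\sigma\,\mathrm dZ$ under $P^0$, hence also under $\Pi$. With (4.5) this gives (b). □

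Let $d$ be the minimum of $1$ and the uniform distance on $\mathcal B:=\mathcal C\times C([0,T];\mathbb R^{k+1})$. We measure the two ways in which a law may fail to come from a classical control by
$$\mathcal I(\Pi):=\mathbb E^\Pi\int_0^T(1-|\dot A|^2)\,\mathrm dt,\qquad \mathcal S(\Pi):=\inf_\Gamma\ \mathbb E^\Pi\, d\big((y,A),\Gamma(W)\big).$$
The infimum is over Borel mappings $\Gamma:\mathcal C\to\mathcal B$. It may be restricted to continuous mappings, since these are dense for convergence in probability. Hence $\mathcal S$ is upper semicontinuous. So is $\mathcal I$, since $A\mapsto\int|\dot A|^2\mathrm dt$ is bounded and lower semicontinuous on $\mathcal A$. Both functions are nonnegative.

**4.3. Two density results.**

**Proposition 4.3.** *For each $\varepsilon>0$, the set $\{\mathcal I<\varepsilon\}$ is dense in $\mathcal X$.*

*Proof.* Since $\mathcal I$ is affine and splittings can be refined, it suffices to approximate $\Pi^\alpha$, for a regular $\alpha$, by laws of splittings of $\alpha$ with $\mathcal I<\varepsilon$.

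(i) Construction. Fix $\eta\in(0,1)$ and an integer $N$. Cut $[0,1]$ into consecutive intervals $J_0,\dots,J_k$ of lengths $\alpha_j(t,y)$. For $\xi=1,\dots,N$, let $q^\xi_j$ be $N$ times the length of $J_j\cap[(\xi-1)/N,\xi/N]$. Then $q^\xi\in\Delta$, $q^\xi\le N\alpha$, and the mean of the $q^\xi$ is $\alpha$. At each $(t,y)$, all but at most $k$ of the $q^\xi$ are vertices.

Let $t_l:=lT/G$, where $G$ is an integer. For $0\le l<G$, set
$$m^{l,\xi}:=(1-\eta)(q^\xi-\alpha)\mathbf 1_{[t_l,\tau_l)},\qquad L^{l,\xi}:=1+\int_0^\cdot\theta[m^{l,\xi}]\cdot\mathrm dW^\alpha.$$
Here $\tau_l$ is the first time at which $\max_\xi|L^{l,\xi}-1|$ reaches $\eta/2$, capped at $t_{l+1}$. For $\boldsymbol\xi=(\xi_0,\dots,\xi_{G-1})$, define
$$\alpha^{\boldsymbol\xi}:=\alpha+m^{l,\xi_l}/L^{l,\xi_l}\quad\text{on }[t_l,t_{l+1}).$$
On $[t_l,\tau_l)$ this equals $(1-\lambda)\alpha+\lambda q^{\xi_l}$, with $1-3\eta/2\le\lambda\le1-\eta/2$. So $\alpha^{\boldsymbol\xi}$ is regular. By (4.3) its ratio is $\prod_lL^{l,\xi_l}$. Since $\sum_\xi m^{l,\xi}=0$, we have a splitting of $\alpha$. Denote its law by $\Pi_G$.

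(ii) Estimates. Draw $\boldsymbol\xi$ uniformly and use $\alpha^{\boldsymbol\xi}$, so that $y$ has law $P^\alpha$. By Doob's inequality, the event $\{\tau_l<t_{l+1}\}$ has probability at most $CN/(\eta^2G)$. Given $y$ up to time $t\in[t_l,t_{l+1})$, the probability that $\xi_l=\xi$ is $L^{l,\xi}(t)/N\le2/N$. When $t<\tau_l$ and $q^{\xi_l}$ is a vertex, $1-|\alpha^{\boldsymbol\xi}|^2\le3\eta$. Hence
$$\limsup_{G\to\infty}\mathcal I(\Pi_G)\le T(3\eta+2k/N),$$
which is less than $\varepsilon$ for suitable $\eta$ and $N$.

Let $g(t,y)$ be bounded and nonanticipative. The integral of $g\cdot(\alpha^{\boldsymbol\xi}-\alpha)$ over $[t_l,t_{l+1}]$ is $O(1/G)$. Its conditional expectation given $\xi_0,\dots,\xi_{l-1}$ and $y|_{[0,t_l]}$ vanishes, again because $\sum_\xi m^{l,\xi}=0$. So
$$\mathbb E\sup_t\Big|\int_0^tg\cdot(\alpha^{\boldsymbol\xi}-\alpha)\,\mathrm ds\Big|^2=O(1/G).$$
This applies to each coordinate of $A^{\alpha^{\boldsymbol\xi}}-A^\alpha$ and $W^{\alpha^{\boldsymbol\xi}}-W^\alpha$. Therefore $\Pi_G\to\Pi^\alpha$. □

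The second density result is proved in section 5.

**Proposition 4.4.** *For each $\varepsilon>0$, the set $\{\mathcal S<\varepsilon\}$ is dense in $\mathcal X$.*

**4.4. End of the proof.** The sets in these propositions are open. By Baire's theorem, the laws $\Pi\in\mathcal X$ with $\mathcal I(\Pi)=\mathcal S(\Pi)=0$ are dense in $\mathcal X$.

Under such a law, $\dot A(t)$ is a.e. a vertex, say of index $j(t)$, and $(y,A)$ is a Borel function of $W$. This function is adapted. Indeed, if $\phi$ is a bounded function of $(y,A)|_{[0,t]}$, then by lemma 4.2(a),
$$\phi=\mathbb E[\phi\mid W]=\mathbb E\big[\phi\mid W|_{[0,t]}\big].$$
We may therefore realize $(y,A)$ on $\Omega$ as $\mathbb F$-adapted processes, and take $j(\cdot)$ progressively measurable. Set $u(t):=u^{j(t)}(t,y(t))$. Then $y=y[u]$ by lemma 4.2(b), and (i) follows from lemma 4.2(a). Point (ii) follows from lemma 4.2(c), with $g_j=\ell(t,y,u^j(t,y(t)))$, and from the definition of $\bar\alpha$.

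In case (iii), $y^*=\Gamma^*(W)$ for a Borel $\Gamma^*$, and $\Pi^{\bar\alpha}$ is the law of $(y^*,W,\int\alpha^*\mathrm dt)$. Let $\Pi$ tend to $\Pi^{\bar\alpha}$ within the dense set above. By theorem A.2, applied with the fixed marginal of $W$, we have $y[u]\to\Gamma^*(W)$ in probability. Since all moments of the states are uniformly bounded, $\|y[u]-y^*\|_\beta\to0$. □

**Remark 4.5.** Lemmas 4.1 and 4.2 and proposition 4.3 do not use that $\hat\alpha$ is Markov. They hold for any relaxed trajectory if $\hat\alpha$ is replaced by $\bar\alpha$. So the law of $y^*$ is always produced by an unrelaxed control on some filtered probability space. The obstruction in theorem 3.5 is due to the Brownian filtration.

## 5. Proof of proposition 4.4

We first split so that, for most indices, the state is almost a function of the noise once the index is known. We then make the index almost a function of the noise.

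**5.1. Strong policies.** Set $s(\alpha):=\mathcal S(\Pi^\alpha)$, and call $\alpha$ *strong* if $s(\alpha)=0$. By (4.1), $s$ is upper semicontinuous for convergence in measure.

**Lemma 5.1.** *Let the policy $\alpha$ satisfy $c\hat\alpha\le\alpha\le c^{-1}\hat\alpha$, and let $\eta>0$. There are strong policies $\gamma$ with $c^2\hat\alpha\le\gamma\le c^{-2}\hat\alpha$ for which both $\|\gamma-\alpha\|_{L^1}$ and the measure of*
$$E(\gamma):=\{(t,y);\ |\gamma_j-\alpha_j|>\eta\hat\alpha_j\text{ for some }j\}$$
*are arbitrarily small.*

*Proof.* Write $\alpha_j=\hat\alpha_jr_j$ with $r_j\in[c,1/c]$, so that $\hat\alpha\cdot r=1$. Approximate $r$ in measure by a process $r'$ taking finitely many values in $[c,1/c]^{k+1}$. We take $r'$ constant on each interval of a deterministic grid, and measurable at the left endpoint of that interval. Set $\gamma_j:=\hat\alpha_jr'_j/(\hat\alpha\cdot r')$. This has the required bounds, and the two approximations hold since $r'/(\hat\alpha\cdot r')\to r$ in measure.

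On each interval of the grid, given the value of $r'$, the drift is a bounded Borel function of $(t,y(t))$. Applying theorem A.1 on the successive intervals, we see that $y$, and hence $A^\gamma$, is adapted to $W^\gamma$. □

**5.2. Splitting into almost strong policies.** The error in lemma 5.1 is small only in measure, whereas a few members of a splitting can only compensate for a uniformly bounded total error. We overcome this by using many approximations, modified so that at each point at most one of them is inaccurate.

**Lemma 5.2.** *Let $\alpha$ be regular and $\varepsilon\in(0,1)$. There are splittings $(\alpha^i)$ of $\alpha$, with law arbitrarily close to $\Pi^\alpha$, such that the mean of the $s(\alpha^i)$ is at most $3\varepsilon$.*

*Proof.* Let $c\hat\alpha\le\alpha\le c^{-1}\hat\alpha$. Fix integers $L\ge12c^{-3}$ and $K\ge L/\varepsilon$. Set $\eta:=1/K$, and let $\delta>0$.

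(i) Approximations. We choose successively $\gamma^1,\dots,\gamma^K$ as in lemma 5.1, with $\|\gamma^l-\alpha\|_{L^1}\le\delta$. Once $\gamma^l$ is chosen, upper semicontinuity gives $\delta_l>0$ such that $s<\varepsilon$ for every policy equal to $\gamma^l$ outside a set of measure at most $\delta_l$. We require that $|E(\gamma^{l'})|\le\delta_l/K$ for all $l'>l$. Set
$$F_l:=\bigcup_{l'>l}E(\gamma^{l'}),\qquad\tilde\gamma^l:=\begin{cases}\alpha&\text{on }F_l,\\ \gamma^l&\text{elsewhere.}\end{cases}$$
Then $s(\tilde\gamma^l)<\varepsilon$ and $\|\tilde\gamma^l-\alpha\|_{L^1}\le\delta$. The sets $E(\gamma^l)\setminus F_l$ are pairwise disjoint. Consequently
$$\sum_{l=1}^K|\tilde\gamma^l_j-\alpha_j|\le(K\eta+c^{-2})\hat\alpha_j\le2c^{-2}\hat\alpha_j. \tag{5.1}$$
Note that this bound does not depend on $K$.

(ii) Correction. Let $\tau$ be the first time at which $\max_l|D^{\tilde\gamma^l}/D^\alpha-1|$ reaches $L/(2K)$, capped at $T$. Let $M_l$ be the process $D^{\tilde\gamma^l}/D^\alpha$ stopped at $\tau$, and
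$$m^l:=M_l(\tilde\gamma^l-\alpha)\mathbf 1_{[0,\tau)},\qquad m^0:=-\frac1L\sum_{l=1}^Km^l.$$
We apply lemma 4.1 to $m^1,\dots,m^K$ and $L$ copies of $m^0$. For $l\ge1$, the ratio is $M_l\in[1/2,3/2]$. The policy $\alpha^l$ equals $\tilde\gamma^l$ before $\tau$ and $\alpha$ afterwards, so it is regular. The remaining ratio is
$$M_0=1-\frac1L\sum_{l=1}^K(M_l-1)\in[1/2,3/2].$$
By (5.1),
$$|\alpha^0_j-\alpha_j|=|m_j^0|/M_0\le6c^{-2}\hat\alpha_j/L\le c\hat\alpha_j/2.$$
So $\alpha^0$ is regular too, and we have a splitting of $\alpha$.

(iii) Conclusion. Let $\delta\to0$, with $K$ and $L$ fixed. All members of the splitting tend to $\alpha$ in measure. By (4.1), its law tends to $\Pi^\alpha$, and $P^\alpha(\tau<T)\to0$.

For $l\ge1$, the laws $P^{\alpha^l}$ and $P^{\tilde\gamma^l}$ agree on $\{\tau=T\}$, and so do the two policies. Since $d\le1$,
$$s(\alpha^l)\le s(\tilde\gamma^l)+P^{\alpha^l}(\tau<T)\le\varepsilon+\tfrac32P^\alpha(\tau<T)\le2\varepsilon$$
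for small $\delta$. The copies of $\alpha^0$ contribute at most $L/(K+L)\le\varepsilon$ to the mean. □

**5.3. Reading the index on the Brownian motion.**

**Lemma 5.3.** *Let $\Pi$ be the law of a splitting $(\alpha^i)_{0\le i<N}$ of $\bar\alpha$. There are laws $\Pi_\delta$ of splittings of $\bar\alpha$ such that, as $\delta\to0$,*
$$\Pi_\delta\to\Pi,\qquad\limsup\mathcal S(\Pi_\delta)\le N^{-1}\sum_is(\alpha^i).$$

*Proof.* Let $M_i$ be the ratios, $m^i:=M_i(\alpha^i-\bar\alpha)$, and $B:=W^{\bar\alpha}$. Take $c\in(0,1)$ such that $c\le M_i\le1/c$, and such that $\bar\alpha$ and all the $\alpha^i$ lie between $c\hat\alpha$ and $c^{-1}\hat\alpha$.

(i) The time when mixing starts. For a unit vector $e\in\mathbb R^n$, define the following functions of $(t,y(t))$:
$$g_j:=e\cdot\sigma^{-1}f_j,\qquad b_j:=\hat\alpha_j(g_j-\hat\alpha\cdot g),\qquad v:=e\cdot\theta[b]=\sum_j\hat\alpha_j(g_j-\hat\alpha\cdot g)^2.$$
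Then $\sum_jb_j=0$ and $|b_j|\le C\hat\alpha_j$. The Cauchy–Schwarz inequality gives $|\theta[b]|^2\le Cv$.

Where $\hat\alpha$ is not a vertex, (2.4) shows that $v=0$ only for $e$ in a proper subspace. By Fubini's theorem we can fix $e$ such that $\hat\alpha$ is a vertex a.e. on $\{v=0\}$. Set
$$V(t):=\int_0^tv\,\mathrm ds,\qquad\tau:=T\wedge\inf\{t;\ V(t)>0\}.$$
Every regular policy equals $\hat\alpha$ a.e. on $[0,\tau]$.

We claim that $\tau$ and $y|_{[0,\tau]}$ are functions of $W^\alpha$, the same functions for every regular $\alpha$. By theorem A.1, $y=\hat\Gamma(W^{\hat\alpha})$ for an adapted mapping $\hat\Gamma$. Since $W^\alpha=W^{\hat\alpha}$ on $[0,\tau]$, the process $\hat y:=\hat\Gamma(W^\alpha)$ coincides with $y$ on $[0,\tau]$. Hence $\tau(\hat y)\ge\tau(y)$. Under $P^\alpha$ the process $\hat y$ has law $P^{\hat\alpha}$, and $D^\alpha=D^{\hat\alpha}$ up to $\tau$. So $\tau(\hat y)$ and $\tau(y)$ have the same law. They are therefore a.s. equal, which proves the claim.

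(ii) A new splitting. Let $T/\delta$ be an integer and $h\in(0,\delta]$. Let $\nu$ be the smallest multiple of $\delta$ greater than $\tau$ if $\tau<T$, and $\nu:=T$ otherwise. This is a stopping time, and $V(\nu)>0$ on $\{\tau<T\}$.

Set $\kappa:=c^3/8$, and fix $\rho>0$ such that $\rho N|b_j|\le c\hat\alpha_j/2$. For $\xi=0,\dots,N-1$, set
$$z_\xi:=\xi-\frac{N-1}2,\qquad X:=\frac{e\cdot B(\nu)}{\rho h}+\frac{N-1}2,\qquad\iota(\xi):=\lfloor X\rfloor-\xi\ \bmod N.$$
Let $H:=\{\max_i|M_i(\nu)-1|\le\kappa\}$, and define
$$\tilde m^\xi:=\rho z_\xi b\,\mathbf 1_{[0,\tau')}+m^{\iota(\xi)}\mathbf 1_H\mathbf 1_{[\nu,T]},\qquad\tilde M_\xi:=1+\int_0^\cdot\theta[\tilde m^\xi]\cdot\mathrm dB.$$
Here $\tau'$ is the first time at which $V$ reaches $h$ or $\max_\xi|\tilde M_\xi-1|$ reaches $\kappa$, capped at $\nu$. For each path, $\iota$ is a permutation. Hence $\sum_\xi\tilde m^\xi=0$.

Set $\tilde\alpha^\xi:=\bar\alpha+\tilde m^\xi/\tilde M_\xi$. Before $\nu$, and at all times outside $H$, we have $|\tilde M_\xi-1|\le\kappa$ and $|\tilde\alpha_j^\xi-\bar\alpha_j|\le c\hat\alpha_j/2$. On $H$, for $t\ge\nu$ and $i=\iota(\xi)$,
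$$\tilde M_\xi(t)-M_i(t)=\tilde M_\xi(\nu)-M_i(\nu),\qquad\tilde\alpha^\xi-\alpha^i=\Big(\frac{M_i}{\tilde M_\xi}-1\Big)(\alpha^i-\bar\alpha). \tag{5.2}$$
The first difference is at most $2\kappa$ in absolute value. So $\tilde M_\xi\ge c/2$ and $|\tilde\alpha^\xi_j-\alpha^i_j|\le c\hat\alpha_j/2$. By lemma 4.1, $(\tilde\alpha^\xi)$ is a splitting of $\bar\alpha$.

Draw $\xi$ uniformly and use $\tilde\alpha^\xi$. Write $(y,W,A)$ for the resulting triple, and $\iota$ for $\iota(\xi)$.

(iii) Recovery of $\iota$. Fix $\delta$ and let $h\to0$. The quadratic variation of $\tilde M_\xi$ on $[0,\nu]$ is at most $Ch$, so $\tilde M_\xi\to1$ uniformly on $[0,\nu]$, in probability. The probability of $\{\tau<T,\ V(\nu)<h\}$ tends to zero. Hence, in probability on $\{\tau<T\}$,
$$\frac{e\cdot(B(\nu)-W(\nu))}{\rho h}=\frac{z_\xi}h\int_0^{\tau'}\frac v{\tilde M_\xi}\,\mathrm dt=z_\xi+o(1).$$
Equivalently, $e\cdot W(\nu)/(\rho h)=X-\xi+o(1)$.

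The time $\nu$ takes finitely many positive values $t$. For each of them, the fractional part of the Gaussian variable $e\cdot W(t)/(\rho h)$ converges in law to the uniform distribution. Therefore
$$\hat\iota:=\lfloor e\cdot W(\nu)/(\rho h)\rfloor\ \bmod N$$
satisfies $\operatorname{Prob}(\tau<T,\ \hat\iota\ne\iota)\to0$. Choose $h\le\delta$ such that this probability is at most $\delta$, and let $\Pi_\delta$ be the law of the splitting. By step (i), $\hat\iota$ is a function of $W$.

(iv) Convergence. Let $\xi_i$ be the solution of $\iota(\xi_i)=i$. For a bounded continuous $F$,
$$\mathbb EF(\iota,y,W,A)=\frac1N\sum_i\mathbb E^{P^{\bar\alpha}}\Big[\tilde M_{\xi_i}(T)\,F\big(i,y,W^{\tilde\alpha^{\xi_i}},A^{\tilde\alpha^{\xi_i}}\big)\Big].$$
Let $\delta\to0$. Since $m^i=0$ before $\tau$ and $\nu-\tau\le\delta$, we have $M_i(\nu)\to1$ in $L^2$. In particular $P^{\bar\alpha}(H)\to1$. By (5.2), the uniformly bounded variables $\tilde M_{\xi_i}(T)$ tend to $M_i(T)$ in probability.

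Likewise $\int_0^T|\tilde\alpha^{\xi_i}-\alpha^i|\,\mathrm dt\to0$ in probability. Indeed, the integrand vanishes before $\tau$, is bounded on $[\tau,\nu]$, and is controlled by (5.2) afterwards. So the law of $(\iota,y,W,A)$ converges to that of the original experiment, in which $i$ is uniform and the triple has conditional law $\Pi^{\alpha^i}$. In particular $\Pi_\delta\to\Pi$.

Finally, take continuous mappings $\Gamma_i:\mathcal C\to\mathcal B$. By step (i), the event $\{\tau=T\}$ is determined by $W$, and on it $(y,A)$ is a function of $W$. On $\{\tau<T\}$, estimate $(y,A)$ by $\Gamma_{\hat\iota}(W)$. This gives
$$\mathcal S(\Pi_\delta)\le\delta+\mathbb E\,d\big((y,A),\Gamma_\iota(W)\big)\longrightarrow\frac1N\sum_i\mathbb E^{\Pi^{\alpha^i}}d\big((y,A),\Gamma_i(W)\big).$$
It remains to take the infimum over the $\Gamma_i$. □

*Proof of proposition 4.4.* Given a splitting of $\bar\alpha$, refine each member by lemma 5.2, and apply lemma 5.3 to the result. We obtain laws in $\mathcal X$, arbitrarily close to that of the given splitting, with $\mathcal S\le4\varepsilon$. Since $\varepsilon$ is arbitrary, the proposition follows. □

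## 6. Proof of theorem 3.5

We force the control to be almost zero on rare intervals, at every scale. The location of these intervals depends sensitively on the motion at the next finer scale.

**6.1. The relaxed trajectory.** Let $\mathcal N$ be the standard normal distribution function. For $l\ge1$, choose an integer $K_l\ge2$ with $\mathcal N(l+2)^{K_l}\le1/16$. Set
$$\gamma_1:=\tfrac12,\qquad\gamma_{l+1}:=\gamma_l^{K_l}/(2K_l^2),$$
so that $\gamma_l\to0$. Then choose decreasing negative powers of two $h_l$, so small that, with $C_l:=2^{-l-2}/h_l$,
$$h_l\le2^{-l-3},\qquad2\sqrt{h_{l+1}}\le\gamma_l,\qquad2^{-C_{l+1}}\le\tfrac12\gamma_l^{K_l}. \tag{6.1}$$

A *cell of level $l$* is an interval $[a,a+h_l)\subset[0,1]$ with $a$ a multiple of $h_l$. For a real continuous path $x$, write $x(I)$ for its increment over an interval $I$. The *record* $R_l(t;x)$ is the list of the integers
$$\lfloor l\,x(I)/h_{l+1}\rfloor,\qquad I\subset[0,t]\text{ a cell of level }l+1.$$

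Let $I=[a,a+h_l)$ be a cell of level $l$ with $a>0$. Choose pairwise disjoint intervals $J(I,r)\subset(a-h_l,a)$ of positive length, indexed by the countably many possible values $r$ of $R_l(a-h_l;\cdot)$. We say that $I$ is *blocked* for $x$ if
$$x(J)>l\sqrt{|J|},\qquad\text{where }J=J\big(I,R_l(a-h_l;x)\big).$$
This depends only on $x|_{[0,a]}$. Cells with $a=0$ are not blocked.

Under the Wiener measure, a cell of level $l$ is blocked with probability at most $1-\mathcal N(l)$, which is summable. So for a.e. $(t,x)$, the time $t$ lies in only finitely many blocked cells. In that case let $g(t,x)$ be the minimum of $1/2$ and of the numbers $2^{-l}h_l$, over the levels $l$ of those cells. Otherwise set $g(t,x):=1/2$.

Give the controls $0,1,-1$ the weights $1-g,g/2,g/2$, evaluated at $(t,y_1)$. These are positive and nonanticipative. The relaxed state is
$$y_1^*=W_1,\qquad y_2^*=W_2+\int_0^\cdot g(t,W_1)\,\mathrm dt,$$
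and it is $\mathbb F$-adapted.

**6.2. Consequences of equality in law.** Suppose that $y=y[u]$ has the law of $y^*$ for a classical control $u$. Set $x:=y_1=W_1+\int u\,\mathrm dt$. Comparing the expectations of $y_2(1)$, we find $\mathbb E\int_0^1u^2\mathrm dt>0$.

Comparing the expectations of the sum of the $y_2(I)$ over the blocked cells of level $l$, we find
$$\mathbb E\sum_{I\text{ blocked, of level }l}\ \int_Iu^2\,\mathrm dt\le2^{-l}h_l.$$
By the Borel–Cantelli lemma, a.s. this sum is at most $h_l/l^2$ for large $l$. By the Cauchy–Schwarz inequality, a.s. for large $l$,
$$\Big|\int_Iu\,\mathrm dt\Big|\le h_{l+1}/l\quad\text{for every blocked cell }I\text{ of level }l+1. \tag{6.2}$$

By Fubini's theorem, there is $t_0\in(0,1)$ which, with positive probability, is a Lebesgue point of $u$ with $u(t_0)\ne0$. For large $l$, let $\mathcal W_l$ be the set of cells of level $l$ contained in $[t_0+2^{-l},\,t_0+3\cdot2^{-l-1}]$. It has at least $C_l$ elements. At such a Lebesgue point, the mean of $|u-u(t_0)|$ over these cells tends to zero. Hence, for large $l$,
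$$\Big|\int_Iu\,\mathrm dt\Big|\ge2h_{l+1}/l\quad\text{for at least half of the cells }I\in\mathcal W_{l+1}. \tag{6.3}$$
So for some $l_0$, the event $E$ that (6.2) and (6.3) hold for all $l\ge l_0$ has positive probability. We will prove that $\mathbb P(E)=0$.

**6.3. Resampling the beginning of the noise.** Set $s_l:=t_0+3\cdot2^{-l-2}$ and $R_l:=R_l(s_l;x)$. The cells of $\mathcal W_{l+1}$ are contained in $[0,s_l]$. By (6.1), each cell $[a,a+h_l)\in\mathcal W_l$ satisfies $a-h_l\ge s_l$.

Fix $\varepsilon\in(0,t_0)$. Let $\mathcal G_\varepsilon$ be generated by the increments of $W$ after time $\varepsilon$, and set
$$p_l:=\sup_r\ \mathbb P(E\cap\{R_l=r\}\mid\mathcal G_\varepsilon).$$

**Lemma 6.1.** *For $l\ge l_0$, we have $(\mathbb Ep_l)^{K_l}\le K_l^2\,\mathbb Ep_{l+1}+2^{-C_{l+1}}$.*

*Proof.* Write $K:=K_l$ and $h:=h_{l+1}$. Take $K$ copies of $W$, with independent restrictions to $[0,\varepsilon]$ and the same increments after $\varepsilon$. Denote by $u^i,x^i,E^i,R_l^i$ the corresponding copies of $u,x,E,R_l$. They are conditionally independent given $\mathcal G_\varepsilon$.

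Let $F$ be the event that all the $E^i$ occur and $R_l^1=\dots=R_l^K$. Then
$$(\mathbb Ep_l)^K\le\mathbb E(p_l^K)\le\mathbb P(F).$$
For $i\ne j$, the probability of $E^i\cap E^j\cap\{R_{l+1}^i=R_{l+1}^j\}$ is at most $\mathbb Ep_{l+1}$. Let $F'$ be the event that the $R_{l+1}^i$ are pairwise distinct. It remains to prove that $\mathbb P(F\cap F')\le2^{-C_{l+1}}$.

On $F$, for every $I\in\mathcal W_{l+1}$, the equality of the records gives
$$\Big|\int_I(u^i-u^1)\,\mathrm dt\Big|=|x^i(I)-x^1(I)|<h/l.$$
Apply (6.3) to the first copy and (6.2) to every copy. It follows that at least half of the cells of $\mathcal W_{l+1}$ are blocked for none of the $x^i$.

For $I=[a,a+h)\in\mathcal W_{l+1}$, set $J^i:=J(I,R_{l+1}(a-h;x^i))$ and
$$O_I:=F'\cap\big\{W_1(J^i)\le(l+2)\sqrt{|J^i|},\ i=1,\dots,K\big\}.$$
Since $|u^i|\le1$, the event $O_I$ occurs whenever $F'$ occurs and $I$ is blocked for none of the $x^i$.

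In the joint filtration of the copies, $F'$ and the $J^i$ are known at time $a-h\ge s_{l+1}$. On $F'$ the intervals $J^i$ are pairwise disjoint. So $O_I$ is known at time $a$, and its conditional probability at time $a-h$ is at most $\mathcal N(l+2)^K\le1/16$. By successive conditioning, any $q$ of the events $O_I$ occur together with probability at most $16^{-q}$. If $\mathcal W_{l+1}$ has $C\ge C_{l+1}$ elements, we conclude that
$$\mathbb P(F\cap F')\le2^C16^{-C/2}=2^{-C}.\qquad\square$$

**6.4. End of the proof.** Let $l$ be so large that $h_{l+1}\le\varepsilon$. Since $u$ is $\mathbb F$-adapted, the first entry of $R_l$ is independent of $\mathcal G_\varepsilon$. Prescribing this entry confines $W_1(h_{l+1})$ to an interval of length at most $3h_{l+1}$. Hence $p_l\le2\sqrt{h_{l+1}}\le\gamma_l$.

By lemma 6.1 and (6.1), $\mathbb Ep_{l+1}\le\gamma_{l+1}$ implies $\mathbb Ep_l\le\gamma_l$. By downward induction,
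$$\mathbb Ep_l\le\gamma_l\quad\text{for all }l\ge l_0\text{ and all }\varepsilon\in(0,t_0).$$
Now fix $l$ and let $\varepsilon\downarrow0$ along a sequence. The fields $\mathcal G_\varepsilon$ increase to $\mathcal F_1$, up to null sets, and $E$ and $R_l$ are $\mathcal F_1$-measurable. By martingale convergence, $\liminf p_l\ge\mathbf 1_E$ a.s. Fatou's lemma gives $\mathbb P(E)\le\gamma_l$. Letting $l\to\infty$, we obtain $\mathbb P(E)=0$, a contradiction. □

## Appendix A. Two known results

The first is due to Veretennikov [18]. See [12, Section 5.3] for the passage from pathwise uniqueness to strong solutions.

**Theorem A.1.** *Let $\sigma$ be as in section 2.2, and let $b:[0,T]\times\mathbb R^n\to\mathbb R^n$ be bounded and Borel. For any initial time and state, the equation $\mathrm dy=b(t,y(t))\,\mathrm dt+\sigma(t,y(t))\,\mathrm dW$ has a pathwise unique strong solution. In particular, every weak solution is an adapted function of its initial state and of the subsequent increments of $W$.*

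The second is a basic property of stable convergence, see Jacod and Mémin [11].

**Theorem A.2.** *Let $\Pi_l\to\Pi$ weakly on a product of two Polish spaces, all these probability measures having the same first marginal. Then $\int F\,\mathrm d\Pi_l\to\int F\,\mathrm d\Pi$ for every bounded Borel function $F$ that is continuous in the second variable.*
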